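\documentclass[11pt,a4paper]{scrartcl}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[neverdecrease]{paralist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\R{\mathbb{R}}
\def\T{^{\mathrm{T}}}
\def\one{\mathbf{1}}
\def\LCP{\mathrm{LCP}}
\def\KP{$\mathrm{K}_\Pi$}
\def\RE{\textsc{RandomEdge}}

\title{K-matrices and K-matroids with One~or~Two~Wrong~Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Simple principal pivoting solves a complementarity problem of order~$n$ with a
K-matrix, or with a K-matroid, in at most $2n$ steps. We determine how much of
this survives, for the worst instance and starting basis, if the P-property is
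kept but positive off-diagonal entries are allowed in prescribed positions.
With one positive entry, the least-index rule can take $2^{n-2}-1$ steps.
For matrices, if the positions lie in one column, then no rule cycles and the
random edge rule takes at most $n^4$ expected steps. For every other set of
positions (and $n\ge13$), cycling occurs and the random edge rule can take
exponential time. For oriented matroids the intermediate case disappears:
the oriented matroid of a P-matrix with a single positive off-diagonal entry
can have a nonrealizable extension on which the random edge rule takes at least
$\lfloor(n-3)/2\rfloor!$ expected steps.
\end{abstract}

\section{Introduction}

A real square matrix with positive principal minors is called a
\emph{P-matrix}. One without positive entries off the diagonal is a
\emph{Z-matrix}, and a \emph{K-matrix} has both properties. By a theorem of
Fiedler and Pt\'ak~\cite{FP}, a Z-matrix~$K$ is a K-matrix exactly if $Kh>0$
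for some vector $h>0$, and then $K^{-1}\ge0$.

Given $M\in\R^{n\times n}$ and $q\in\R^n$, the \emph{linear complementarity
problem} $\LCP(M,q)$ asks for vectors $w,z$ with
\[
w=Mz+q,\qquad w,z\ge0,\qquad w\T z=0 .
\]
For a P-matrix there is exactly one solution. \emph{Simple principal pivoting}
looks for it by repeatedly exchanging a negative basic variable, selected by a
\emph{pivot rule}, for its complement. Since only signs are needed, the method
makes sense in Todd's oriented-matroid version of the problem~\cite{Todd}.
Foniok, Fukuda, G\"artner and L\"uthi~\cite{FFGL} showed that all pivot rules
are fast on K-matrices, and this turned out not to depend on realizability.

\begin{thm}[Foniok--Fukuda--Klaus~{\cite[Theorem~6.3]{FFK}}]\label{thm:FFK}
On a one-point extension of a K-matroid of order~$n$, simple principal
pivoting stops after at most $2n$ steps, whatever the pivot rule and the
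starting basis.
\end{thm}

Nothing of the kind holds for all P-matrices. Pivoting can cycle~\cite{SW},
the least-index rule can take $2^n-1$ steps~\cite{Murty}, and the rule \RE,
which selects uniformly at random, can take $((n-1)/2)!$ expected steps for
odd~$n$~\cite{Morris}. The matrices behind the last two bounds, due to Murty
and to Morris, have $\binom n2$ and $n$ positive off-diagonal entries,
respectively. Closer to K-matrices, Foniok, G\"artner, Klaus and
Sprecher~\cite[Theorem~4.1]{FGKS} proved that any positive off-diagonal entry
destroys, for some~$q$, the local uniformity on which the proof in~\cite{FFGL}
rests. That result concerns two-dimensional subproblems and gives no long runs.
In the other direction, Hinterm\"uller, Ito and Kunisch~\cite{HIK} proved that
block pivoting still converges after a perturbation of a K-matrix that is small
in norm.

Here we measure the distance from a K-matrix by signs alone, so that the
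question can be put to matrices and to oriented matroids alike. Fix a
set~$\Pi$ of off-diagonal positions, and keep the P-property, but allow entries
of either sign in~$\Pi$. For every~$\Pi$ we decide whether pivoting can cycle,
whether all runs have polynomial length, and whether \RE\ is polynomial. The
table lists the worst cases over all instances and starting bases of order
$n\ge13$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{matrices} & \multicolumn{2}{c}{oriented matroids}\\
$\Pi$ & longest run & \RE & longest run & \RE\\ \hline
empty \cite{FFGL,FFK} & $\le2n$ & $\le2n$ & $\le2n$ & $\le2n$\\
meets one column & $\Theta(2^n)$ & $\le n^4$ & $\infty$ & $n^{\Theta(n)}$\\
meets several columns & $\infty$ & $2^{\Omega(n)}$ & $\infty$ & $n^{\Theta(n)}$
\end{tabular}
\end{center}

Thus not one of the $n(n-1)$ sign conditions in Theorem~\ref{thm:FFK} can be
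dropped, even if $2n$ is relaxed to any bound that is $o(2^n)$
(Theorem~\ref{thm:one}). For matrices, termination of all rules and a
polynomial bound for \RE\ survive precisely when the dropped conditions lie in
one column (Theorems \ref{thm:column} and~\ref{thm:two}). Rows behave
differently: two positive entries in the same row already make \RE\
exponential.

Our main result is Theorem~\ref{thm:main}, which shows that for oriented
matroids neither property survives a single wrong sign. We construct one
realizable P-matroid on which \RE\ takes at most $n^4$ expected steps for every
realizable extension, but at least $\lfloor(n-3)/2\rfloor!$ for a nonrealizable
one. So the agreement between matrices and oriented matroids found
in~\cite{FFK} ends at the first positive entry, and the bound for one column
cannot be derived from the oriented matroid axioms.

Two earlier phenomena are related to this gap. The simplex method can cycle
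through nondegenerate pivots in nonrealizable oriented matroid programs, as
discovered by Edmonds, Fukuda and Mandel (see~\cite[Chapter~10]{OM}). And
G\"artner~\cite{Gar} proved that the random facet rule is quadratic on the
realizable members of a family of cube orientations on which it is
superpolynomial in general; see~\cite{WW} for a gap in query complexity on the
same family. The latter results compare matrices with abstract unique-sink
orientations, whereas our gap lies between extensions of the same oriented
matroid.

\section{Principal pivoting}

\subsection{Bases, rules and patterns}

We use the terminology of~\cite{OM} for oriented matroids. Let
$[n]=\{1,\dots,n\}$, $S=\{s_1,\dots,s_n\}$ and $T=\{t_1,\dots,t_n\}$. An
oriented matroid~$\M$ on $S\cup T$ with basis~$S$ is a \emph{P-matroid} of
order~$n$ if each of its circuits~$C$ has $C_{s_i}=C_{t_i}\ne0$ for some~$i$.
It is a \emph{K-matroid} if, moreover, no circuit has $C_T\ge0$, $C_{s_i}=+$
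and $C_{t_i}=0$ for some~$i$. An \emph{instance} is a one-point
extension~$\hat\M$ of a P-matroid by an element~$q$; extensions always preserve
the rank. For a P-matrix~$M$, the sign vectors of the null space of
$[\,I\ \ {-M}\,]$ form a P-matroid, and $[\,I\ \ {-M}\ \ {-q}\,]$ gives the
instance $\LCP(M,q)$. All realizable instances arise in this
way~\cite[Section~3]{FFK}.

We identify $B\subseteq[n]$ with $\{t_i:i\in B\}\cup\{s_i:i\notin B\}$, which
is a basis of every P-matroid~\cite{Todd}. The fundamental circuit of an
element~$e$ with respect to a basis~$B$, signed to be positive at~$e$, is
denoted by $C(B,e)$. An index~$i$ is a \emph{candidate} at~$B$ if $C(B,q)$ is
negative at $s_i$ or~$t_i$. For $\LCP(M,q)$, the \emph{basic solution} at~$B$
is the solution of $w=Mz+q$ with $w_i=0$ for $i\in B$ and $z_i=0$ for
$i\notin B$, and $i$~is a candidate if $w_i<0$ or $z_i<0$. A basis without
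candidates is \emph{optimal}. Every instance has one~\cite{Todd}.

A \emph{step} pivots on one candidate~$i$, replacing $B$ by
$B\mathbin\triangle\{i\}$. A \emph{run} is a sequence of steps, and a
\emph{cycle} is a nonempty run that returns to its start. The
\emph{least-index rule} takes the smallest candidate, and \RE\ takes a
uniformly random one. We also consider \emph{block steps}, which pivot on a
nonempty set of candidates at once. The \emph{block rule} pivots on all of
them.

\begin{defn}
A \emph{pattern} is a set~$\Pi$ of pairs $(i,j)\in[n]^2$ with $i\ne j$. A
\emph{\KP-matrix} is a P-matrix~$M$ with $M_{ij}\le0$ whenever $i\ne j$ and
$(i,j)\notin\Pi$. A \emph{\KP-matroid} is a P-matroid with
$C(S,t_j)_{s_i}\le0$ for the same pairs.
\end{defn}

In the P-matroid of~$M$, the sign $C(S,t_j)_{s_i}$ is that of~$M_{ij}$, so the
two notions correspond. The empty pattern gives the class of
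Theorem~\ref{thm:FFK}.

\begin{prop}
The $\mathrm K_\emptyset$-matroids are exactly the K-matroids.
\end{prop}

\begin{proof}
Applying the definition of a K-matroid to the circuits $C(S,t_j)$ gives one
inclusion. In a $\mathrm K_\emptyset$-matroid, let $D$ be the cocircuit that is
positive at~$s_i$ and zero on the rest of~$S$. Orthogonality yields
$D_{t_j}=-C(S,t_j)_{s_i}\ge0$ for $j\ne i$. A circuit with $C_T\ge0$,
$C_{s_i}=+$ and $C_{t_i}=0$ would not be orthogonal to~$D$.
\end{proof}

\subsection{Closed faces}

All our lower bounds come from placing a slow instance inside a larger one that
has few positive entries.

\begin{defn}
Let $[n]$ be the disjoint union of $H$ and~$F$. An instance with index set~$H$
is a \emph{closed face} of an instance with index set~$[n]$ if, for every
$B\subseteq H$, the candidates of the former at~$B$ are exactly the candidates
of the latter at $B\cup F$.
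\end{defn}

Started at $B\cup F$, each of our three rules behaves as it does on the closed
face when started at~$B$. Cycles of the closed face are inherited too.

\begin{lem}\label{lem:face}
Let $M$ be a P-matrix, and let $R=M_{HH}-M_{HF}M_{FF}^{-1}M_{FH}$ be the Schur
complement of~$M_{FF}$. For every $r\in\R^H$ there is a~$q$ such that
$\LCP(R,r)$ is a closed face of $\LCP(M,q)$.
\end{lem}

\begin{proof}
The principal minors of~$R$ are quotients of those of~$M$, so $R$ is a
P-matrix. First take $q_H=r$ and $q_F=0$. At $B\cup F$ we have $w_F=0$, hence
$z_F=-M_{FF}^{-1}M_{FH}z_H$ and $w_H=Rz_H+r$. So $(w_H,z_H)$ is the basic
solution of $\LCP(R,r)$ at~$B$. Now subtract from~$q$ the sum of the columns
of~$M$ indexed by~$F$, multiplied by~$\gamma$. In each of these finitely many
basic solutions this adds~$\gamma$ to the entries of~$z_F$ and changes nothing
else. For large~$\gamma$ no index of~$F$ is a candidate.
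\end{proof}

We can always pad~$M$ with an identity block, whose indices we put into~$F$,
and permute rows and columns simultaneously. This allows us to raise the order
and to move the positive entries into prescribed positions.

\section{One positive entry}

A single positive entry can pay for a nonnegative perturbation of rank one. For
a square matrix~$K$ and vectors $u,v$, let
\[
\Gamma(K,u,v)=
\begin{bmatrix} K&-u&0\\ 0&1&1\\ -v\T&0&1\end{bmatrix},
\]
and call the two new indices $\alpha$ and~$\beta$, in this order.

\begin{lem}\label{lem:border}
~
\begin{compactenum}[\rm(i)]
\item If $K$ and $K+uv\T$ are P-matrices, then so is $\Gamma(K,u,v)$. The Schur
complement of its block indexed by $\{\alpha,\beta\}$ is $K+uv\T$.
\item If $K$ is a K-matrix and $u,v\ge0$, then $K+uv\T$ is a P-matrix, and
$\Gamma(K,u,v)$ is a P-matrix whose only positive off-diagonal entry is at
$(\alpha,\beta)$.
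\end{compactenum}
\end{lem}

\begin{proof}
(i) The block has determinant~$1$, and the first row of its inverse is
$(1,-1)$. This gives the Schur complement, and shows that a principal minor
containing both new indices equals a principal minor of $K+uv\T$. Any other
principal minor is block triangular and equals a principal minor of~$K$.
(The empty minor is~$1$.)

(ii) For every index set~$J$ we have
$\det(K+uv\T)_{JJ}=(1+v_J\T K_{JJ}^{-1}u_J)\det K_{JJ}$, which is positive
because $K_{JJ}^{-1}\ge0$. Now apply~(i).
\end{proof}

\begin{thm}\label{thm:one}
For $n\ge3$ and every nonempty pattern~$\Pi$, there is an LCP with a \KP-matrix
on which the least-index rule takes $2^{n-2}-1$ steps from a suitable basis.
\end{thm}

\begin{proof}
Let $m=n-2$, and let $U$ be the upper triangular $m\times m$ matrix with ones
on the diagonal and twos above it, as in Murty's example~\cite{Murty}. In the
basic solution of $\LCP(U,-\one)$ at~$B$, downward induction gives
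$z_i-w_i=(-1)^{|B\cap\{i+1,\dots,m\}|}$. So $i$ is a candidate if and only if
$|B\cap\{i,\dots,m\}|$ is even, and a pivot on~$i$ reverses the status of
exactly the indices $1,\dots,i$. Each step of the least-index rule therefore
lowers the sum of $2^{i-1}$ over all candidates~$i$ by one. From $B=\emptyset$
the rule takes $2^m-1$ steps.

Put $\lambda=4m$, $u_i=\lambda^{-i}$, $v_j=2\lambda^{j-1}$ and $K=U-uv\T$. Since
$u_iv_j\ge2$ for $j>i$, this is a Z-matrix. Since $v\T u=\frac12$, we have
$Ku=Uu-\frac12u>0$, so it is a K-matrix. Apply Lemmas \ref{lem:border}
and~\ref{lem:face}, numbering the indices so that $(\alpha,\beta)\in\Pi$ and the
others keep their relative order.
\end{proof}

\section{One column}

Although runs can be exponentially long, pivoting remains well behaved as long
as the positive entries share a column. We may assume that it is the last one.
Throughout this section, $m=n-1\ge1$ and
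\[
M=\begin{bmatrix}K&d\\-v\T&\mu\end{bmatrix},\qquad
q=\begin{bmatrix}r\\q_n\end{bmatrix},
\]
where $M$ is a P-matrix, $K$ is a K-matrix, $v\ge0$, and $d$ is arbitrary. No
nondegeneracy is assumed.

We treat $z_n$ as a parameter. For $\tau\in\R$ and $A\subseteq[m]$, let
$(w^A(\tau),z^A(\tau))$ be the basic solution of $\LCP(K,r+\tau d)$ at~$A$. It
is affine in~$\tau$. Let $(w^*(\tau),z^*(\tau))$ be the solution of this LCP.
For $B\subseteq[n]$, let $\tau(B)$ be the value of~$z_n$ in the basic solution
of $\LCP(M,q)$ at~$B$. The first $m$ coordinates of that basic solution are
$(w^A(\tau(B)),z^A(\tau(B)))$, where $A=B\cap[m]$.

Fix $h>0$ with $Kh>0$. We use the following maximum principle:
\begin{equation}\label{eq:max}
\text{if }\lambda=\max_j x_j/h_j\text{ is positive and attained at }i,
\text{ then }(Kx)_i>0 .
\end{equation}
Indeed, $\lambda h-x$ is nonnegative and vanishes at~$i$, so
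$(Kx)_i\ge\lambda(Kh)_i$. The first lemma collects standard facts about
K-matrices (compare \cite{Cottle,CPS}). Write
$W(\tau)=\{i\in[m]:w^*_i(\tau)>0\}$.

\begin{lem}\label{lem:compare}
~
\begin{compactenum}[\rm(i)]
\item $z^A(\tau)\le z^*(\tau)$ for all $A$ and~$\tau$.
\item If $A'$ arises from~$A$ by pivoting on a set of candidates of
$\LCP(K,r+\tau d)$, then $z^A(\tau)\le z^{A'}(\tau)$.
\item For each~$i$, the set $\{\tau:i\in W(\tau)\}$ is an interval.
\end{compactenum}
\end{lem}

\begin{proof}
If (i) fails, then \eqref{eq:max} with $x=z^A-z^*$ gives an index with
$z^A_i>z^*_i\ge0$ and $w^A_i>w^*_i\ge0$, which is impossible. If (ii) fails,
there is likewise an index with $z^A_i>z^{A'}_i$ and $w^A_i>w^{A'}_i$. But
$w^A_i\le0=w^{A'}_i$ for $i\in A'$, and $z^A_i\le0=z^{A'}_i$ for $i\notin A'$.

By (i), $z^*_j=\max_Az^A_j$ is convex in~$\tau$. Hence
$f_i(\tau)=r_i+\tau d_i+\sum_{j\ne i}K_{ij}z^*_j(\tau)$ is concave. From
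$w^*_i=f_i+K_{ii}z^*_i$ and complementarity, $w_i^*>0$ if and only if $f_i>0$.
This proves~(iii).
\end{proof}

\begin{lem}\label{lem:monotone}
Every block step from $B$ to~$B'$ satisfies $\tau(B)\le\tau(B')$. In a sequence
of block steps, the index~$n$ is pivoted on at most twice.
\end{lem}

\begin{proof}
If $n\notin B'$, then $n$ is outside~$B$ or is a candidate, and so
$\tau(B)\le0=\tau(B')$. Suppose that $n\in B'$; then $w_n\le0$ at~$B$. Let
$A=B\cap[m]$ and $A'=B'\cap[m]$. The function
$g_A(\tau)=q_n+\mu\tau-v\T z^A(\tau)$ is affine, with slope
\[
\mu+v_A\T K_{AA}^{-1}d_A=
\det M_{A\cup\{n\},A\cup\{n\}}\big/\det K_{AA}>0,
\]
and the same holds for~$g_{A'}$. By Lemma~\ref{lem:compare}(ii) and $v\ge0$,
\[
g_{A'}(\tau(B))\le g_A(\tau(B))=w_n\le0=g_{A'}(\tau(B')).
\]
Thus $\tau(B)\le\tau(B')$. Once $n$ has entered the basis, $\tau$ stays
nonnegative, and so $n$ never leaves.
\end{proof}

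Next we single out one candidate at each basis. Let
$p_i(\tau)=z^*_i(\tau)/h_i$. The \emph{$\tau$-order} lists $[m]$ by decreasing
$p_i(\tau)$, ties being broken by the index.

\begin{defn}
Let $B$ be a nonoptimal basis, $A=B\cap[m]$ and $\tau=\tau(B)$. The \emph{key}
of~$B$ is
\begin{compactenum}[(1)]
\item the least index in $A\cap W(\tau)$, if this set is nonempty;
\item otherwise, if $z^A(\tau)\ne z^*(\tau)$, the first index of
$[m]\setminus A$ in the $\tau$-order;
\item the index~$n$ in the remaining case.
\end{compactenum}
We refer to (1), (2), (3) as the \emph{type} of~$B$.
\end{defn}

\begin{lem}\label{lem:key}
The key exists and is a candidate. An index in $W(\tau)$ is a candidate if and
only if it lies in~$A$. In type~(2), no index preceding the key in the
$\tau$-order is a candidate. In type~(3), the key is the only candidate.
\end{lem}

\begin{proof}
We omit the argument~$\tau$. Let $\delta=z^*-z^A\ge0$, so that
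$K\delta=w^*-w^A$. For $i\in W$ we have $z^A_i\le z^*_i=0$. If $z^A_i<0$, then
$i$ lies in~$A$ and is a candidate. If $z^A_i=0$, then $\delta_i=0$ and
$(K\delta)_i\le0$. Hence $w^A_i\ge w^*_i>0$, so $i$ is outside~$A$ and is not a
candidate. This proves the claim about~$W$ and settles type~(1).

In type~(2), $\delta$ is nonzero and vanishes on~$W$. Let
$\lambda=\max_i\delta_i/h_i>0$. Any index~$j$ attaining the maximum has
$w^*_j=0$, so \eqref{eq:max} gives $w^A_j<0$: it is a candidate outside~$A$.
Since $\delta_i/h_i=p_i$ for all $i\notin A$, the key exists and attains the
maximum. An index~$i$ preceding it lies in~$A$ and has $p_i\ge\lambda$, whence
$z^A_i=h_ip_i-\delta_i\ge0$.

In type~(3) we have $(w^A,z^A)=(w^*,z^*)\ge0$, and $B$ is not optimal.
\end{proof}

\begin{lem}\label{lem:count}
In any sequence of block steps, at most $n^3$ steps pivot on the key of the
current basis.
\end{lem}

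\begin{proof}
Call these the \emph{key steps}. By Lemmas \ref{lem:compare}(iii)
and~\ref{lem:monotone}, the times at which a given index lies in $W(\tau(B))$
are consecutive. During these times it can leave the basis but cannot enter
it. So there are at most $m$ key steps of type~(1). There are at most two of
type~(3).

Cut the sequence of bases into \emph{epochs}, the maximal stretches on which
$W=W(\tau(B))$ is constant. There are at most $2m+1$ of them. Within an epoch,
$z^*(\tau)=z^{[m]\setminus W}(\tau)$ is affine in~$\tau$, and $\tau$ is
monotone. Therefore each pair of indices changes its relative position in the
$\tau$-order at most once in the epoch.

The bases with $A\cap W=\emptyset$ form a final segment of the epoch. Let
$\rho(A,\tau)$ be the length of the longest initial segment of the $\tau$-order
that is contained in~$A$. Consider a step from such a basis, leading from
$(A,\tau)$ to $(A',\tau')$. Lemma~\ref{lem:key} gives
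$\rho(A',\tau)\ge\rho(A,\tau)$, with strict inequality for a key step of
type~(2). Furthermore, if $c$ pairs are ordered differently by $\tau$
and~$\tau'$, then $\rho(A',\tau')\ge\rho(A',\tau)-c$, because each index
outside~$A'$ loses at most $c$ predecessors. As $0\le\rho\le m$, at most
$m+\binom m2=\binom n2$ key steps of type~(2) start in the epoch. (For a step
that leaves the epoch we need only the first inequality.) The total is at most
$(2n-1)\binom n2+n+1\le n^3$.
\end{proof}

\begin{thm}\label{thm:column}
Let $M$ be a P-matrix of order~$n\ge2$ whose positive off-diagonal entries lie
in one column. Then for every~$q$ and every starting basis:
\begin{compactenum}[\rm(a)]
\item there is no cycle, so every run has fewer than $2^n$ steps;
\item the block rule takes at most $n^3$ block steps;
\item \RE\ takes at most $n^4$ steps in expectation.
\end{compactenum}
\end{thm}

\begin{proof}
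A cycle can be traversed repeatedly. So by Lemma~\ref{lem:monotone} it would
keep $\tau$ constant and never pivot on~$n$. It would then be a cycle of
$\LCP(K,r+\tau d)$, contrary to Theorem~\ref{thm:FFK}. Every step of the block
rule is a key step. Every step of \RE\ is a key step with conditional
probability at least $1/n$. Thus (b) and~(c) follow from
Lemma~\ref{lem:count}.
\end{proof}

\section{Two columns}

We now show that Theorem~\ref{thm:column} extends to no other pattern. We start
from a principal pivot transform of a weighted version of the cyclic example of
order three~\cite{SW}, and replace each index by a large group. A group takes
effect only when all its members agree, so it is slow to switch on and quick to
switch off. Gadgets with such an asymmetry also drive the lower bounds of
Friedmann, Hansen and Zwick~\cite{FHZ} for the simplex method.

Let $k\ge1$, $N=2k$, $a=2N^2$, $c=1+1/N$ and $\eta=1/(4a^2)$, and put
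\[
M_0=\begin{bmatrix}1&-a&0\\0&\eta&\eta a\\ \eta c&-\eta ac&\eta\end{bmatrix},
\qquad
b=\begin{bmatrix}-1\\ \eta\\ \eta(1-c)\end{bmatrix}.
\]
After the last two rows are divided by~$\eta$, one principal minor is $1+a^2c$
and all others are~$1$. So $M_0$ is a P-matrix. Partition $[3N]$ into groups
$G_1,G_2,G_3$ of size~$N$, with subscripts modulo~$3$, and let $Q$ be the
$3N\times3$ incidence matrix of the partition. For a $3\times3$ matrix~$X$,
define
\[
X^\sharp=\begin{bmatrix}I_{3N}&-Q(I_3-X)\\-Q\T/N&I_3\end{bmatrix}.
\]

\begin{lem}\label{lem:blowup}
The matrix $M_0^\sharp$ is a P-matrix of the form $K+uv\T$, where $K$ is a
K-matrix, $u\ge0$, and $v$ has exactly two positive entries.
\end{lem}

\begin{proof}
Consider a principal minor of~$X^\sharp$ that uses $\theta_iN$ members of
each~$G_i$ and a subset~$L$ of the last three indices. With
$\Theta=\diag(\theta_1,\theta_2,\theta_3)$, it equals
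$\det(I_3-\Theta+\Theta X)_{LL}$. By linearity in the rows, this is a convex
combination of principal minors of~$X$, the empty one included. So $X^\sharp$
is a P-matrix whenever $X$ is.

We have $M_0=K_0+u_0v_0\T$ with
\[
K_0=\begin{bmatrix}1&-a&0\\-2\eta ac&\eta(1+2a^2c)&0\\0&0&\eta/2\end{bmatrix},
\qquad
u_0=\begin{bmatrix}0\\2\eta a\\ \eta\end{bmatrix},\qquad
v_0=\begin{bmatrix}c\\-ac\\1/2\end{bmatrix}.
\]
The leading $2\times2$ minor of~$K_0$ is~$\eta$, so $K_0$ is a P-matrix. Also
$K_0\le I_3$ entrywise, because $c\le3/2$. Hence $K=K_0^\sharp$ is a K-matrix.
Take $u=(Qu_0,0)$ and $v=(0,v_0)$.
\end{proof}

\begin{lem}\label{lem:ring}
For a suitable right-hand side, the LCP with matrix~$M_0^\sharp$ has a cycle.
Moreover, from a suitable basis the block rule never stops and \RE\ takes at
least $(3/2)^k$ expected steps.
\end{lem}

\begin{proof}
The Schur complement of the last block is $R=I_{3N}-Q(I_3-M_0)Q\T/N$. By
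Lemma~\ref{lem:face} it suffices to prove the claims for $\LCP(R,-Qb)$. Take
its basic solution at $B\subseteq[3N]$, and let $\theta_i=|B\cap G_i|/N$,
$y=Q\T z/N$ and $\xi=b+(I_3-M_0)y$. Then $z_e-w_e=\xi_i$ for all $e\in G_i$, and
so $y_i=\theta_i\xi_i$. Substitute
\begin{align*}
x_1&=-\xi_1, & g_1&=c(1-\theta_1),\\
x_j&=\frac{1-(1-\eta)\theta_j}{\eta}\,\xi_j, &
g_j&=\frac{a\eta\theta_j}{1-(1-\eta)\theta_j}\qquad(j=2,3).
\end{align*}
The definition of~$\xi$ now reads $x_1=1-ay_2$, $x_2=1-ay_3$ and
$x_3=1-c(x_1+y_1)$. That is, $x_i=1-g_{i+1}x_{i+1}$ for all~$i$, and therefore
\begin{equation}\label{eq:ring}
(1+g_1g_2g_3)\,x_i=1-g_{i+1}+g_{i+1}g_{i+2}.
\end{equation}

Call a member of $G_2\cup G_3$ \emph{on} if it lies in~$B$, and a member
of~$G_1$ \emph{on} if it does not. All other indices are \emph{off}. The
candidates in~$G_i$ are its members that are on if $x_i<0$, and those that are
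off if $x_i>0$. A group is \emph{full} if all its members are on. Full groups
have $g_1=c$, $g_2=a$ and $g_3=a$, respectively. Groups that are not full have
$g_1\le1-1/N^2$ and $g_2,g_3\le a\eta N=1/(8N)$.

Suppose that $G_i$ is full and $G_{i+1}$ is not. In each of the three cases
these values give $g_i>1>g_{i+1}$ and $g_i(1-g_{i+1})>1$. By~\eqref{eq:ring},
$x_{i-1}<0$, $x_i>0$ and $x_{i+1}>0$. So the candidates are exactly the members
of~$G_{i-1}$ that are on and the members of~$G_{i+1}$ that are off.

Call a basis \emph{$i$-ready} if $G_i$ is full and at least $k$ members
of~$G_{i+1}$ are off. A \emph{phase} starts at such a basis and lasts until
$G_{i+1}$ is full. Before then, each pivot removes one candidate and creates
none. If the phase pivots on the candidates in~$G_{i-1}=G_{i+2}$ first, it ends
at an $(i+1)$-ready basis. Hence there is an infinite run, and so a cycle. One
step of the block rule also leads from an $i$-ready to an $(i+1)$-ready basis.

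During a phase, \RE\ follows a uniformly random permutation of the initial
candidates, up to the last one in~$G_{i+1}$. At least $k$ of these candidates
lie in~$G_{i+1}$ and at most $2k$ in~$G_{i-1}$. The final basis can fail to be
$(i+1)$-ready only if the last $k$ entries of the permutation all lie
in~$G_{i-1}$. This has probability at most $(2/3)^k$. From a ready basis, the
expected number of phases is thus at least $(3/2)^k$.
\end{proof}

\begin{thm}\label{thm:two}
Let $n\ge13$, and let $\Pi$ be a pattern that is not contained in one column.
Then there is an LCP with a \KP-matrix that has a cycle. On this LCP, from a
suitable basis, the block rule never stops and \RE\ takes at least
$(3/2)^{\lfloor(n-7)/6\rfloor}$ expected steps.
\end{thm}

\begin{proof}
Let $k=\lfloor(n-7)/6\rfloor$ and take $K,u,v$ from Lemma~\ref{lem:blowup}, so
that $K$ has order $6k+3$. Write $v=v_+-v_-$ with $v_+,v_-\ge0$. Two positions
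of~$\Pi$ in different columns have one of the forms
\[
\{(i,j),(i,l)\},\qquad\{(i,j),(j,i)\},\qquad\{(i,j),(j,l)\},\qquad
\{(i,j),(l,p)\},
\]
where different letters denote different indices. The positive off-diagonal
entries of the following four matrices have these forms, in the same order;
here $0<\varepsilon<1$.
\begin{gather*}
\begin{bmatrix}K&-u\\v\T&1\end{bmatrix},\qquad
\begin{bmatrix}K&-\varepsilon u&0\\-v_-\T&1&1\\-v_+\T&1-\varepsilon&1\end{bmatrix},\\[1ex]
\begin{bmatrix}K&-u&0&0\\0&1&1&0\\-v_+\T&0&1&1\\-v_-\T&0&0&1\end{bmatrix},\qquad
\begin{bmatrix}K&-u&0&0&0\\0&1&1&0&0\\-v_+\T&0&1&-1&0\\0&0&0&1&1\\-v_-\T&0&0&0&1\end{bmatrix}.
\end{gather*}
In each case the block on the new indices is a P-matrix. The first row of its
inverse is $(1)$, $\varepsilon^{-1}(1,-1)$, $(1,-1,1)$ or $(1,-1,-1,1)$,
respectively, so its Schur complement is $K+uv\T=M_0^\sharp$. If some new
indices are deleted, the Schur complement of the remaining ones is $K$,
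$K+uv_+\T$ or $K-\varepsilon uv_-\T$. All these are P-matrices, by
Lemma~\ref{lem:border}(ii) and for small enough~$\varepsilon$. Hence the four
matrices are P-matrices. Their order is at most $6k+7\le n$. Pad and permute
the appropriate one, and apply Lemmas \ref{lem:face} and~\ref{lem:ring}.
\end{proof}

\section{Nonrealizable extensions}

The proof of Theorem~\ref{thm:column} compares values of~$z_n$ at different
bases, and an oriented matroid does not record such comparisons. We exploit
this by exhibiting a contraction with two realizations. The first comes from a
matrix with one positive entry, and the second accommodates Morris's instance.
We extend the second and lift the extension.

\subsection{Lifting an extension}

In a one-point extension of~$\M$, every cocircuit~$D$ of~$\M$ extends to a
cocircuit by a unique sign $\sigma(D)$ at~$q$. The map~$\sigma$ is called the
\emph{localization}, and it determines the extension. Las Vergnas proved that
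a map~$\sigma$ from cocircuits to signs with $\sigma(-D)=-\sigma(D)$ is a
localization if and only if its restriction to every contraction of rank two
is one; see~\cite[Section~7.1, in particular Theorem~7.1.8]{OM}. For a
basis~$B$ and $e\in B$, let $D(B,e)$ be the cocircuit that is positive at~$e$
and zero on the rest of~$B$. Orthogonality gives
\begin{equation}\label{eq:loc}
C(B,q)_e=-\sigma(D(B,e)).
\end{equation}

The next lemma is a variant of Las Vergnas's lexicographic extension, which
Borzechowski and Weber~\cite{BW} used to confine the solution of an instance to
a face. What matters for us is that the given extension need only be defined on
the contraction. In the lemma, bases are arbitrary matroid bases.

\begin{lem}\label{lem:lift}
Let $F$ be an independent set of an oriented matroid~$\M$, and let $\hat\N$ be
a one-point extension of $\M/F$ by~$q$. Then $\M$ has a one-point extension in
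which, for every basis $B\supseteq F$ of~$\M$, the circuit $C(B,q)$ is positive
on~$F$ and agrees on $B\setminus F$ with the circuit $C(B\setminus F,q)$
of~$\hat\N$.
\end{lem}

\begin{proof}
By induction we may assume that $F=\{f\}$. The cocircuits of $\M/F$ are the
cocircuits of~$\M$ that vanish at~$f$. Let $\sigma'$ be the localization
of~$\hat\N$, and define
\[
\sigma(D)=\begin{cases}-D_f&\text{if }D_f\ne0,\\
\sigma'(D)&\text{if }D_f=0.\end{cases}
\]
Consider a contraction $\M/L$ of rank two, where $L$ is a flat. If $f\in L$,
then it is a contraction of $\M/F$, and on it $\sigma$ equals the
localization~$\sigma'$. If $f\notin L$, realize $\M/L$ by vectors in the plane,
as is always possible in rank two. The vector of~$f$ is nonzero, so exactly one
pair $\pm D$ of cocircuits vanishes at~$f$. Represent $q$ by the negative of
that vector, rotated slightly to the appropriate side if $\sigma(D)\ne0$. This
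realizes the restriction of~$\sigma$. Hence $\sigma$ is a localization. The
assertion follows from~\eqref{eq:loc}, since $D(B,f)_f=+$ and $D(B,e)_f=0$ for
$e\in B\setminus\{f\}$.
\end{proof}

\subsection{Morris's instance}

Let $m=2k+1\ge3$. For $a>0$ define the $m\times m$ matrix~$R_a$ by
$(R_az)_i=z_i+az_{i+1}$, with indices modulo~$m$. Its proper principal minors
are~$1$ and its determinant is $1+a^m$. For completeness we include a proof of
Morris's bound; the random walk in it is also described in~\cite[Section~4]{FFGL}.

\begin{prop}[Morris~\cite{Morris}]\label{prop:morris}
The instance $\LCP(R_2,-\one)$ has a cycle, and from a suitable basis \RE\
takes at least $k!$ expected steps on it.
\end{prop}

\begin{proof}
Let $B\ne[m]$. If $i$ is followed cyclically by exactly $\ell$ consecutive
members of~$B$, then $z_i-w_i=\sum_{j=0}^\ell(-2)^j$. So a nonmember is a
candidate exactly if $\ell$ is even, and a member exactly if $\ell$ is odd.
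Each nonmember is followed by a maximal, possibly empty, string of members.
Consider the bases in which exactly one of these strings has even length. If
such a basis has $k+1-L$ nonmembers, where $0\le L\le k$, then its candidates
are one nonmember and $L$ members. A pivot on a member splits a string into one
of the same parity and an odd one, and lowers $L$ by one. For $L<k$, the pivot
on the nonmember merges an odd and an even string into an even one, and
raises $L$ by one. So a run can alternate between $L=0$ and $L=1$ forever.

Under \RE, let $T_L$ be the expected time, starting from level~$L$, until the
nonmember is chosen at that level. Then $T_0=1$ and
$T_L=1+\frac L{L+1}(T_{L-1}+T_L)$. Thus $T_L=L+1+LT_{L-1}$, and $T_k\ge k!$.
\end{proof}

Call a vector $u\in\R^m$ \emph{$a$-admissible} if
\[
u_j=0\text{ for even }j,\qquad u_j>0\text{ for odd }j,\qquad
u_m>\sum_{j<m}a^ju_j .
\]

\begin{lem}\label{lem:same}
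The oriented matroid of $[\,I\ \ {-R_a}\ \ u\,]$ is the same for all $a>0$ and
all $a$-admissible vectors~$u$.
\end{lem}

\begin{proof}
For $i,\ell\in[m]$, let $y=y(i,\ell)$ have the entries $y_{i+j}=(-a)^j$ for
$0\le j<\ell$, and zeros elsewhere. Note that $(y\T R_a)_j=y_j+ay_{j-1}$. If
$\ell<m$, the nonzero entries of $y\T R_a$ are $1$ at~$i$ and
$a(-a)^{\ell-1}$ at $i+\ell$. If $\ell=m$, the only one is $1+a^m$ at~$i$. So
the sign vector $Y(i,\ell)$ of $y\T[\,I\ \ {-R_a}\,]$ does not depend on~$a$.

Let $x\in\R^m$ be any nonzero vector. Say that $j-1$ and~$j$ are \emph{linked}
if $x_j=-ax_{j-1}\ne0$. As $(-a)^m\ne1$, not all $m$ consecutive pairs are
linked. Take a maximal linked cyclic interval $i,\dots,i+\ell-1$ in the support
of~$x$, possibly a single index. Then $x\T R_a$ is nonzero at $i$ and at
$i+\ell$. Hence the support of every nonzero covector of $[\,I\ \ {-R_a}\,]$
contains that of some $Y(i,\ell)$. The cocircuits are therefore the sign
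vectors of minimal support among the $\pm Y(i,\ell)$, and they do not depend
on~$a$.

The localization of the last column assigns to a cocircuit $Y(i,\ell)$ the sign
of $y(i,\ell)\T u$. An index~$j$ of the interval with $i\le j\le m$ contributes
$(-a)^{j-i}u_j$ to this product. The contribution is zero for even~$j$ and has
sign $(-1)^{i-1}$ for odd~$j$. If the interval continues past~$m$, then its
remaining indices contribute, in absolute value, at most
$a^{m-i}\sum_{j<m}a^ju_j$. This is less than the absolute value $a^{m-i}u_m$ of
the contribution of~$m$. So the product is zero if the interval is a single
even index, and has sign $(-1)^{i-1}$ otherwise. The localization is thus
independent of $a$ and~$u$.
\end{proof}

Now exchange the names of $w_i$ and~$z_i$ for every even~$i$. If $u$ vanishes
at the even indices, this principal pivot transform turns the system
$w=R_az+\omega u$ into $w=R'_az+\omega u$, where
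\[
(R'_az)_i=\begin{cases}
z_i-az_{i+1}&\text{if $i$ is even},\\
z_i+az_{i+1}-a^2z_{i+2}&\text{if $i$ is odd and }i<m,\\
z_m+az_1&\text{if }i=m.
\end{cases}
\]
It turns Morris's instance into $\LCP(R'_2,r')$ with $r'=(1,\dots,1,-1)$. Only
the names of the bases change, so Proposition~\ref{prop:morris} holds for
$\LCP(R'_2,r')$ as well.

\begin{lem}\label{lem:small}
Let $\varepsilon=1/(2m)$, and let $u$ be the incidence vector of the odd
indices. Then $u$ is $\varepsilon$-admissible, and
$K=R'_\varepsilon-\varepsilon u\one\T$ is a K-matrix.
\end{lem}

\begin{proof}
The first claim holds because $\sum_{j\ge1}\varepsilon^j<1$. The positive
off-diagonal entries of~$R'_\varepsilon$ equal~$\varepsilon$ and lie in odd
rows, so $K$ is a Z-matrix. Finally,
$K\one\ge(1-\varepsilon-\varepsilon m)\one>0$.
\end{proof}

\subsection{The lower bound}

\begin{thm}\label{thm:main}
For every $n\ge5$ there is a P-matrix of order~$n$ with exactly one positive
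off-diagonal entry, in any prescribed position, whose P-matroid~$\M$ has the
following properties.
\begin{compactenum}[\rm(a)]
\item No realizable one-point extension of~$\M$ has a cycle, and on each of
them \RE\ takes at most $n^4$ expected steps from every basis.
\item Some nonrealizable one-point extension of~$\M$ has a cycle, and on it
\RE\ takes at least $\lfloor(n-3)/2\rfloor!$ expected steps from a suitable
basis.
\end{compactenum}
\end{thm}

\begin{proof}
Let $k=\lfloor(n-3)/2\rfloor$ and $m=2k+1$. Take $\varepsilon$, $u$ and~$K$
from Lemma~\ref{lem:small}, and let $M=\Gamma(K,u,\varepsilon\one)$. If
$n=m+3$, pad $M$ with one more index~$\gamma$. By Lemma~\ref{lem:border}, $M$ is
a P-matrix whose only positive off-diagonal entry is at $(\alpha,\beta)$, and
renumbering moves it to any position. Let $\M$ be its P-matroid. A realizable
extension of~$\M$ is an LCP whose matrix is a P-matrix with the same signs
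as~$M$. So (a) follows from Theorem~\ref{thm:column}.

For (b), let $F=\{t_i:i\notin[m]\}$. With $w,z\in\R^m$ denoting the first $m$
coordinates, the equations of~$\M$ are
\[
w=Kz-z_\alpha u,\qquad w_\alpha=z_\alpha+z_\beta,\qquad
w_\beta=z_\beta-\varepsilon\one\T z,
\]
together with $w_\gamma=z_\gamma$ if $\gamma$ is present. Contracting~$F$ means
eliminating $z_\alpha$, $z_\beta$ and~$z_\gamma$. This leaves $w_\gamma$
unconstrained, so $s_\gamma$ becomes a loop. The vectors of $\M/F$ are the sign
vectors of the solutions of
\begin{equation}\label{eq:first}
w=R'_\varepsilon z+(w_\beta-w_\alpha)\,u .
\end{equation}
Apart from the loop and the exchange of names at even indices, this is the
oriented matroid of Lemma~\ref{lem:same} with an antiparallel copy of its last
element added.

Let $\tilde u$ be obtained from~$u$ by changing its last entry to~$2^m$. Then
$\tilde u$ is $2$-admissible. By Lemma~\ref{lem:same}, replacing
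$R'_\varepsilon$ and~$u$ in~\eqref{eq:first} by $R'_2$ and~$\tilde u$ gives
another realization of $\M/F$. Consequently the system
\[
w=R'_2z+(w_\beta-w_\alpha)\,\tilde u+x_q\,r' ,
\]
with one new variable~$x_q$, defines a one-point extension~$\hat\N$ of $\M/F$.
For $B\subseteq[m]$, the elements $t_i$ ($i\in B$) and $s_i$
($i\in[m]\setminus B$) form a basis of~$\hat\N$. The fundamental circuit of~$q$
for this basis vanishes at $s_\alpha$ and~$s_\beta$, so it carries the signs of
the basic solution of $\LCP(R'_2,r')$ at~$B$.

Lemma~\ref{lem:lift} now yields an extension of~$\M$ that has $\LCP(R'_2,r')$
as a closed face. By Proposition~\ref{prop:morris} it has a cycle, and \RE\
takes at least $k!$ expected steps on it from a suitable basis. By~(a) it is
not realizable.
\end{proof}

In particular, for $n\ge5$ the empty pattern is the only one for which simple
principal pivoting terminates on all extensions of all \KP-matroids.

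\section{Sharpness of the bounds}

Theorems \ref{thm:one} and~\ref{thm:column} determine the longest run for
matrices with one exceptional column up to a factor of about four. The bound in
Theorem~\ref{thm:main}(b) is optimal up to the constant in the exponent, even
among all P-matroids. This follows from the usual short-path argument
\cite{SW,FFGL}, which we give in a form that allows degeneracy.

\begin{prop}\label{prop:upper}
On every instance of order~$n$, \RE\ takes at most $n^{n+1}$ expected steps.
\end{prop}

\begin{proof}
Fix an optimal basis~$B^*$, and let $B$ be nonoptimal. If no candidate at~$B$
lay in $B\mathbin\triangle B^*$, then eliminating~$q$ between $C(B,q)$ and
$-C(B^*,q)$ would give a circuit~$C$ with $C_{s_i}\cdot C_{t_i}\le0$ for
all~$i$. A P-matroid has no such circuit. So some step reduces
$|B\mathbin\triangle B^*|$. From any basis, \RE\ therefore stops within $n$
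steps with probability at least~$n^{-n}$.
\end{proof}

Matrices reach the same order of growth with a second positive entry.

\begin{prop}
Let $n\ge5$, and let $\Pi$ contain two positions that involve four different
indices. Then there is an LCP with a \KP-matrix on which \RE\ takes at least
$\lfloor(n-3)/2\rfloor!$ expected steps from a suitable basis.
\end{prop}

\begin{proof}
Keep the notation from the proof of Theorem~\ref{thm:main}. Let $\Delta$ be the
$m\times m$ matrix whose only nonzero entry is
$2^m\varepsilon^{1-m}-\varepsilon>0$, in position $(m,1)$. Then
$R_\varepsilon+\Delta=\Lambda^{-1}R_2\Lambda$ for
$\Lambda=\diag\bigl((\varepsilon/2)^i:i\in[m]\bigr)$. So
$\LCP(R_\varepsilon+\Delta,-\Lambda^{-1}\one)$ has the same candidates as
Morris's instance. The principal pivot transform at the even indices turns its
matrix into $R'_\varepsilon+\Delta=(K+\Delta)+\varepsilon u\one\T$, which is
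again a P-matrix. By Lemma~\ref{lem:border}(ii), $K+\Delta$ is a P-matrix too.
Hence $\Gamma(K+\Delta,u,\varepsilon\one)$ is a P-matrix by
Lemma~\ref{lem:border}(i), and its positive off-diagonal entries are at $(m,1)$
and $(\alpha,\beta)$. Apply Lemma~\ref{lem:face} and
Proposition~\ref{prop:morris}.
\end{proof}

For the other patterns that meet several columns, Theorem~\ref{thm:two} and
Proposition~\ref{prop:upper} place the worst case of \RE\ on matrices between
$2^{\Omega(n)}$ and $n^{O(n)}$. We have not determined it more precisely, and we
do not claim that the exponents in Theorem~\ref{thm:column} are best possible.

\end{document}
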